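# Auxiliary Dual Variables Make Gradient Training of State-Augmented Kernel Policies Globally Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for state-augmented radio resource management (RRM) presuppose that training finds a global maximizer of a non-concave Lagrangian. We prove that state augmentation can itself bring this about. We consider problems whose utility and constraints are averages of smooth functions, and policies in a Sobolev kernel space, i.e., infinitely wide random-feature networks. If the policy also receives multipliers for the first and second moments of its own logits, sampled with full support, then stochastic gradient ascent with vanishing weight decay converges in value to the global maximum of the resulting Lagrangian. This holds almost surely, from every initialization, and for every channel distribution that meets a moment condition. The loss in the original Lagrangian can be made arbitrarily small. With a small logit penalty, no extra multipliers are needed for power control under Rayleigh fading. The same is true for link scheduling when the dual variables have a regular density on the whole positive orthant, whereas every compactly supported dual distribution leaves a trap at each maximal independent set. The results do not give an efficient training time.

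## I. Introduction

Learned policies are an attractive way of managing interference in wireless networks, because they move the cost of optimization to an offline phase. State augmentation [1], [2] extends this approach to problems with long-term constraints. The policy receives the dual variables along with the channel, it is trained to maximize the Lagrangian over randomly sampled dual variables, and it is then steered by dual descent.

The analysis of this method in [1] and its refinement in [3] start from a *global* maximizer of the training objective. The algorithm that is run, however, is gradient ascent, and maximizing the Lagrangian of a single power control instance is NP-hard [4]. For unsupervised power control, Song *et al.* [5] exhibit suboptimal local optima with two users, and prove convergence only to stationary points. The standard global convergence theorems for wide networks require a loss that is convex in the network output [6], [7]. Other routes to global optimality optimize over distributions of actions [8] or inject annealed noise [9]. None of these covers plain gradient ascent on a deterministic policy with a non-concave reward.

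In this paper, we show that training one smooth policy over a continuum of dual variables can remove the local optima of the individual instances. We append to the input a few *auxiliary dual variables*, which price the first and second moments of the logits. For smooth problems, we prove that a single fixed deformation then improves every policy, of any architecture, whose suboptimality exceeds a prescribed tolerance (Theorem 1). For policies in a Sobolev kernel space, we deduce that stochastic gradient ascent with vanishing weight decay attains the global maximum of the augmented objective from every initialization (Theorem 2). The channel may be fixed or drawn from a finite training set. With i.i.d. channels, strict feasibility and full-support dual sampling, a dithered form of dual descent then makes the *trained* policy feasible and near-optimal (Proposition 2).

We next study two use cases in which the original inputs suffice, again for kernel policies and up to the effect of a small logit penalty. For the power control problem of [1], Rayleigh fading yields global convergence (Theorem 3). For link scheduling on a fixed conflict graph, the outcome depends on the dual sampling distribution, whose choice was raised in [1, Remark 2]. A regular density on the whole orthant yields global convergence, while every compactly supported distribution admits traps (Theorem 4).

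The mechanism is related to threshold saturation in spatially coupled codes [10], where a boundary seed drives a front through a chain of bistable systems. Takeuchi *et al.* [11] analyze this for a scalar gradient system on an interval, and Yedla *et al.* [12] use a shift of the profile, which is the one-dimensional form of our deformation. Here the coupling comes from the smoothness of the policy, the decisions are vectors, and no optimal solution is supplied at a boundary. Networks have also been trained to represent proximal operators [13] and homotopy paths [14]. The recovery guarantee in [13] requires a proximal weight that convexifies the problem, whereas our conclusion holds also where the weight is small. Our use of a decreasing regularizer adapts Struwe's monotonicity trick [15].

Section II formulates the problem, and Section III describes the training algorithm. Section IV presents the auxiliary dual variables and the main results. Section V treats power control and link scheduling, and Section VI concludes. Proofs are in the appendices.

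## II. Problem Formulation

Let $H$ be a random, finite-dimensional network state, and let $p\in[0,1]^a$ be the vector of RRM decisions. Given continuous performance functions $f_0,\dots,f_c$, consider

$$P^\star=\sup\ \mathbb E\,f_0(H,p)\quad\text{s.t.}\quad \mathbb E\,f_i(H,p)\ge0,\quad i=1,\dots,c,\tag{1}$$

where the supremum is over possibly randomized rules for choosing $p$ from $H$. This is the ergodic problem of [1] with affine utility and constraints.

As in [1], decisions are produced from logits $b\in\mathbb R^a$ by the element-wise sigmoid $\sigma$. For dual variables $\mu\in\mathbb R_+^c$, we write $x=(H,\mu)$ and define the Lagrangian

$$L(b,x)=f_0(H,\sigma(b))+\sum_{i=1}^c\mu_i f_i(H,\sigma(b)).$$

During training, $x$ is random. A state-augmented policy $u$ maps an input $z\in\mathbb R^d$, which contains $x$, to logits $u(z)$. We measure its quality by the regret against the global maximizer of each instance,

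$$\mathcal R(u)=\mathbb E\Big[\sup_b L(b,x)-L(u(z),x)\Big].$$

The following assumption is in force throughout.

**Assumption 1.** The vector $x$ takes values in an open set $\mathcal X$. The functions $L$, $\nabla_bL$ and $\nabla_b^2L$ are continuous on $\mathbb R^a\times\mathcal X$. Their norms are bounded by a continuous function $M(x)$ with $\mathbb E M^2<\infty$.

No concavity is assumed, and the distribution of $x$ may be discrete. We write $|\cdot|$ for the Euclidean norm, and $C$ for constants that may change between lines.

## III. Parameterized Gradient-Based Training

Fix $\tau>0$. The training objective is

$$J(u)=\mathbb E\,\ell(u(z),z),\qquad \ell(b,z)=L(b,x)+\lambda\cdot b-\frac\kappa2|b|^2,\tag{2}$$

where $\lambda\in\mathbb R^a$ and $\kappa\ge\tau$ have finite second moments. In the *basic augmentation*, $z=x$, $\lambda=0$ and $\kappa=\tau$. This is the objective of [1] with a small penalty against saturation of the sigmoid. In Section IV, $\lambda$ and $\kappa$ will be random and part of $z$. In both cases, let

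$$J^\star=\mathbb E\max_b\ell(b,z),\qquad F_u(z)=\nabla_b\ell(u(z),z).$$

The derivative of $J$ in a direction $h$ is $\mathbb E[F_u\cdot h]$.

Fix an integer $s>d/2+1$. We take policies in the Sobolev space $\mathcal H=H^s(\mathbb R^d;\mathbb R^a)$, whose norm and reproducing (Matérn) kernel are

$$\|u\|^2=\int(1+|\omega|^2)^s|\hat u(\omega)|^2\frac{d\omega}{(2\pi)^d},\qquad k(z)=\int\frac{e^{\mathrm i\omega\cdot z}}{(1+|\omega|^2)^s}\frac{d\omega}{(2\pi)^d}.$$

Elements of $\mathcal H$ are continuously differentiable, with $\sup|u|+\sup|Du|\le C\|u\|$. The gradient of $J$ in $\mathcal H$ is $\nabla J(u)=\mathbb E[k(\cdot-z)F_u(z)]$. We analyze the training phase of [1] in this parameterization, with weight decay.

> **Algorithm 1 (Training phase).** Choose any $u_1\in\mathcal H$, $\gamma>0$, $\varepsilon\in(0,1]$ and batch size $B$. For $n=1,2,\dots$:
>
> 1. Set $\gamma_n=\gamma n^{-2/3}$ and $\varepsilon_n=\varepsilon n^{-1/6}$.
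> 2. Independently of the past, draw $z_1,\dots,z_B$, each distributed as $z$.
> 3. Update
> $$u_{n+1}=(1-\gamma_n\varepsilon_n)u_n+\frac{\gamma_n}{B}\sum_{j=1}^Bk(\cdot-z_j)F_{u_n}(z_j).\tag{3}$$

Samples within a batch may be dependent. For example, they may share their dual variables or come from one fading trajectory. All results also hold with the exact gradient in place of the batch average, so they do not rely on gradient noise.

For $u\in\mathcal H$ and $\epsilon\in(0,1]$, define the residual

$$\mathcal S(u,\epsilon)=\epsilon\,(1+\|u\|^2)+\epsilon^{-2}\|\nabla J(u)-\epsilon u\|^2.$$

It is small when the regularizer is small and $u$ is nearly stationary for the regularized objective.

**Definition 1.** A number $J_0$ is a *guaranteed level* if $\liminf_nJ(u_n)\ge J_0$ for every sequence $(u_n,\epsilon_n)$ with $\mathcal S(u_n,\epsilon_n)\to0$.

**Proposition 1.** *If $J_0$ is a guaranteed level, the iterates of Algorithm 1 satisfy $\liminf_nJ(u_n)\ge J_0$ almost surely. Moreover, for each $\delta>0$ there are $C,\theta>0$ such that $\mathbb E J(u_n)\ge J_0-\delta-Cn^{-\theta}$ for all $n$.*

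*Proof.* See Appendix A. ∎

This alone does not give optimality. A smooth policy that follows a poor local maximizer of $\ell(\cdot,z)$ has zero gradient, so it caps every guaranteed level. We now enlarge the input so that no such policy exists.

## IV. Proposed Augmentation with Auxiliary Dual Variables

In the *extended augmentation*, the input is $z=(x,\lambda,\kappa)$. The $a+1$ new coordinates enter (2) as multipliers of the first and second moments of the logits.

**Assumption 2.** The pair $(\lambda,\kappa)$ is independent of $x$. It has a smooth positive density $q$ on $\mathcal Y=\mathbb R^a\times(\tau,\infty)$, finite second moments, and $\mathbb E\lambda=0$.

The density need not depend on the problem, and most of its mass may be close to zero. One choice is

$$\lambda\sim\mathcal N(0,\tau^2I),\qquad \kappa/\tau-1\sim\mathrm{Exp}(1),\qquad\text{independently}.\tag{4}$$

Our first theorem does not depend on the parameterization. We write $\partial_vu$ for the derivative of $u$ along a vector field $v$.

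**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta>0$ there are smooth, compactly supported functions $v$, $\xi$ and $\zeta$, with values in $\mathbb R^d$, $\mathbb R^a$ and $\mathbb R$, such that*

$$J^\star-J(u)\le\delta+\mathbb E\Big[F_u\cdot\big(\partial_vu+\xi-(1+\zeta)u\big)\Big]\tag{5}$$

*for every locally Lipschitz policy $u$ with $\mathbb E[\kappa|u|^2]<\infty$. The field $v$ moves only the auxiliary dual variables.*

*Proof.* See Appendix B. ∎

The functions $v,\xi,\zeta$ do not depend on $u$. Thus one warp of the input, combined with one affine correction of the output, is an ascent direction at every policy that is more than $\delta$-suboptimal.

The reason is as follows. For large $\kappa$, the instance is concave and a stationary policy solves it. If the policy follows an inferior local maximizer for small $\kappa$, it must switch somewhere in between. Moving the switching surface improves the objective to first order, even though no small change of a single decision does.

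To state the main result, let

$$\omega(t)=\mathbb E\Big[\sup_bL(b,x)-\max_b\big(L(b,x)-\tfrac t2|b|^2\big)\Big].$$

By dominated convergence, $\omega(t)\to0$ as $t\downarrow0$.

**Theorem 2.** *Under Assumptions 1 and 2, $J^\star$ is a guaranteed level. Consequently, from every initialization, Algorithm 1 satisfies*

$$\lim_{n\to\infty}J(u_n)=J^\star\quad\text{and}\quad\limsup_{n\to\infty}\mathcal R(u_n)\le\mathbb E\frac{|\lambda|^2}{2\kappa}+\omega(\mathbb E\kappa)\qquad a.s.\tag{6}$$

*For each $\delta>0$, there are $C,\theta>0$ with $\mathbb E[J^\star-J(u_n)]\le\delta+Cn^{-\theta}$. Under (4), the regret bound in (6) is at most $a\tau/2+\omega(2\tau)$, which vanishes as $\tau\downarrow0$.*

*Proof.* See Appendix C. ∎

The theorem also describes the landscape. At a stationary point of $J(u)-\frac\eta2\ln(1+\|u\|^2)$, the choice $\epsilon=\eta/(1+\|u\|^2)$ gives $\mathcal S(u,\epsilon)=\eta$. Hence, for each $\delta>0$ and all small enough $\eta>0$, *every* stationary point of this objective has $J(u)\ge J^\star-\delta$.

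### A. Practical Considerations

A small regret can be turned into a solution of (1) by a standard drift argument [16], with a dither that keeps the inputs covered by the training distribution. Fix $\delta,D>0$ and start from $\mu_0=0$. At time $t$, give the policy the state $H_t$ and the dual input $\mu_t+\nu_t$, where $\nu_t$ is a fresh uniform sample from $[\delta,2\delta]^c$. Auxiliary dual variables, if present, are drawn afresh from $q$. Let $p_t$ be the resulting decision, and update

$$\mu_{t+1,i}=\Pi_{[0,D]}\big[\mu_{t,i}-\delta\,(f_i(H_t,p_t)-\delta)\big],\tag{7}$$

where $\Pi$ denotes projection.

**Proposition 2.** *Suppose that*

- *the $H_t$ are i.i.d. copies of $H$, and $\mathbb E\max_{i,p}f_i(H,p)^2<\infty$;*
- *problem (1) is strictly feasible; and*
- *in training, $\mu$ is independent of $H$ and has a continuous positive density on $(0,\infty)^c$.*

*There is a constant $C$ with the following property. For every small enough $\delta>0$, there are $D,e_0>0$, independent of $\tau$ and $q$, such that every policy with $\mathcal R(u)\le e_0$ satisfies, almost surely,*

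$$\liminf_{T\to\infty}\frac1T\sum_{t<T}f_i(H_t,p_t)\ge0\quad(1\le i\le c),\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}f_0(H_t,p_t)\ge P^\star-C\delta.$$

*In particular, under (4) with $\tau$ small enough, this almost surely applies to all sufficiently late iterates of Algorithm 1.*

*Proof.* See Appendix D. ∎

**Remark 1.** Consider a network with $N$ random cosine features [17], whose output layer is trained from zero. It follows (3) with $k$ replaced by a uniformly bounded empirical kernel that converges pointwise to $k$. By induction on $n$ and dominated convergence, the objective and regret of its $n$th iterate converge almost surely to those of $u_n$, with $u_1=0$. The limits in (6) therefore hold for finite networks when $N\to\infty$ first and $n\to\infty$ second.

**Remark 2.** The constants $C$ and $\theta$ in Theorem 2 depend on $\delta$, on the problem and on the settings of the algorithm. The proof uses auxiliary inputs whose probability may be exponentially small in $a$. We claim no polynomial bound on training time or width, and none should be expected in view of [4].

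## V. Application to Power Control and Link Scheduling

We now return to the basic augmentation, with no auxiliary dual variables. There are $m$ users, the utility is the sum-rate, and each user has a minimum-rate constraint. Up to a term that does not depend on the decisions,

$$L=\sum_{i=1}^mw_ir_i,\qquad w_i=1+\mu_i,$$

where $r_i$ is the rate of user $i$. We write $W=\sum_iw_i$. We call a distribution *regular* on an open set if it is carried by that set and has a bounded, positive, continuously differentiable density there.

### A. Power Control

Let $G_{ij}$ be the gain from transmitter $i$ to receiver $j$, multiplied by the maximum power and divided by the noise variance. The rates, in nats, are

$$r_i=\ln\Big(1+\frac{G_{ii}p_i}{1+\sum_{j\ne i}G_{ji}p_j}\Big),$$

and the policy input is $x=((\ln G_{ij})_{i,j},\mu)$. Under Rayleigh fading, $G_{ij}=\bar G_{ij}E_{ij}$, where the $E_{ij}$ are i.i.d. unit exponentials independent of $\bar G$. The large-scale gains $\bar G_{ij}>0$ may have any joint distribution with $\mathbb E\ln^2(1+\bar G_{ij})<\infty$. Let $\Gamma=\max\{1,\max_{i,j}G_{ij}\}$.

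**Theorem 3.** *Assume Rayleigh fading. Let $\mu$ be independent of $G$, regular on some open subset of $(0,\infty)^m$, and square integrable. With the basic augmentation and any initialization, Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\mathcal R(u_n)\le3m\tau\,\mathbb E\Big[\big(1+\ln(1+W\Gamma/\tau)\big)^2\Big]\qquad a.s.$$

*For a fixed problem, the right-hand side is $O(\tau\ln^2(1/\tau))$ as $\tau\downarrow0$.*

*Proof.* See Appendix F. ∎

The theorem covers the uniform dual distribution used in [1], and it places no limit on the strength of the interference. Its proof connects every channel to an interference-free one by gradually converting interference into noise.

### B. Link Scheduling

State augmentation has also been applied to scheduling on conflict graphs [18]. Fix a graph with neighborhoods $N(i)$, and let link $i$ transmit independently with probability $p_i$. Its success rate is

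$$r_i=p_i\prod_{j\in N(i)}(1-p_j).$$

There is no fading, so $x=\mu$. Since $L$ is multilinear in $p$, its supremum is the maximum weight of an independent set.

**Theorem 4.** *Consider Algorithm 1 with the basic augmentation on any conflict graph.*

*(a) If $\mu$ is regular on all of $(0,\infty)^m$ and square integrable, then from every initialization,*

$$\limsup_{n\to\infty}\mathcal R(u_n)\le m\tau\,\mathbb E\Big[\big(1+\ln(1+W/\tau)\big)^2\Big]\qquad a.s.$$

*(b) Suppose that $\mu$ has compact support $\mathcal K\subset\mathbb R_+^m$. Let $I$ be any maximal independent set, and let $\delta\in(0,1)$. For every small enough $\tau$, there is a nonempty open set of initializations with the following property. For all small enough $\gamma$ and $\varepsilon$, with probability at least $1-\delta$,*

$$|\sigma(u_n(\mu))-\mathbf 1_I|_\infty\le\delta\qquad\text{for all }n\text{ and all }\mu\in\mathcal K.$$

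*Proof.* See Appendix G. ∎

For example, take a star graph with dual variables uniform on $(0,1)^m$. Training can remain forever near the schedule that serves only the center. That schedule has weight at most $2$, while the optimum is at least $m-1$. Exponentially distributed dual variables remove this trap.

## VI. Concluding Remarks

We showed that the dual inputs of a state-augmented policy can help its training as well as its execution. For smooth problems and Sobolev kernel policies, $a+1$ auxiliary dual variables make stochastic gradient ascent with vanishing weight decay converge to the global maximum of the augmented objective. Up to the effect of a small logit penalty, the original inputs suffice for power control under Rayleigh fading and for scheduling under full-support dual sampling. Inequality (5) also holds for graph neural networks, but a fixed architecture need not be able to move in the direction that it identifies. Convergence for such architectures, and classes of networks with efficient training times, remain open.

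## Appendix A: Proof of Proposition 1

**A bound on the objective.** By (2),

$$-\ell(b,z)+b\cdot\nabla_b\ell(b,z)=-L+b\cdot\nabla_bL-\frac\kappa2|b|^2\le M+\frac{M^2}{2\tau}.\tag{8}$$

Let $r=\|\nabla J(u)-\epsilon u\|$. Then $-\langle\nabla J(u),u\rangle\le r\|u\|-\epsilon\|u\|^2\le r^2/(4\epsilon)$. Taking expectations in (8) gives

$$-J(u)\le C+\mathcal S(u,\epsilon).\tag{9}$$

Fix $\delta>0$. By Definition 1, there is $s_0>0$ such that $\mathcal S(u,\epsilon)\le s_0$ implies $J(u)\ge J_0-\delta$. Using (9) when $\mathcal S(u,\epsilon)>s_0$, we obtain

$$J_0-J(u)\le\delta+C_\delta\,\mathcal S(u,\epsilon)\qquad\text{for all }u\in\mathcal H,\ \epsilon\in(0,1].\tag{10}$$

**One step of the algorithm.** Let $\Phi_\epsilon(u)=J^\star-J(u)+\frac\epsilon2\|u\|^2\ge0$. Its gradient is Lipschitz with constant at most $k(0)\mathbb E[M+\kappa]+1$. The update (3) is an unbiased stochastic gradient descent step on $\Phi_{\varepsilon_n}$. Since $|F_u|\le M+|\lambda|+\kappa|u|$, the stochastic gradient has second moment at most $C(1+\|u_n\|^2)$. Writing $\mathbb E_n$ for expectation given the past,

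$$\mathbb E_n\Phi_{\varepsilon_n}(u_{n+1})\le\Phi_{\varepsilon_n}(u_n)-\gamma_n\|\nabla J(u_n)-\varepsilon_nu_n\|^2+C\gamma_n^2(1+\|u_n\|^2).$$

For $n\ge2$, put $X_n=\Phi_{\varepsilon_{n-1}}(u_n)$ and $\mathcal S_n=\mathcal S(u_n,\varepsilon_n)$. Then $\Phi_{\varepsilon_n}(u_n)=X_n-\frac12(\varepsilon_{n-1}-\varepsilon_n)\|u_n\|^2$. The schedules satisfy

$$\varepsilon_{n-1}-\varepsilon_n\ge\frac{\varepsilon_n}{6n},\qquad\gamma_n\varepsilon_n^2=\frac{\gamma\varepsilon^2}n,\qquad\frac{\gamma_n^2}{\varepsilon_n}+\frac{\varepsilon_n}n\le Cn^{-7/6}.$$

Therefore, for some $c_0>0$,

$$\mathbb E_nX_{n+1}\le X_n-\frac{c_0}n\mathcal S_n+Cn^{-7/6}(1+X_n).\tag{11}$$

**Convergence.** The Robbins–Siegmund theorem [19] states the following. If nonnegative adapted sequences satisfy $\mathbb E_nX_{n+1}\le(1+a_n)X_n+a_n-Z_n$ with $\sum a_n<\infty$, then almost surely $X_n$ converges and $\sum Z_n<\infty$. By (11), $X_n$ converges and $\sum\mathcal S_n/n<\infty$, so $\liminf\mathcal S_n=0$. After enlarging $C_\delta$, (10) gives

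$$J^\star-J(u_n)\le X_n\le J^\star-J_0+\delta+C_\delta\mathcal S_n.\tag{12}$$

Hence $\lim X_n\le J^\star-J_0+\delta$ for every $\delta>0$, which proves the first claim.

For the second claim, (11) shows that $\sup_n\mathbb EX_n<\infty$. Enlarge $C_\delta$ so that $\theta=c_0/C_\delta<1/6$, and put $y_n=\mathbb EX_n-(J^\star-J_0+\delta)$. By (11) and (12),

$$y_{n+1}\le(1-\theta/n)y_n+Cn^{-7/6}.$$

Since $\sum n^{\theta-7/6}<\infty$, iterating gives $y_n\le Cn^{-\theta}$. ∎

## Appendix B: Proof of Theorem 1

**Reduction to constant competitors.** Let $\ell^\star(z)=\max_b\ell(b,z)$. Maximizers satisfy $|b|\le(M+|\lambda|)/\tau$, so $\ell^\star$ is continuous. It is integrable because $-M\le\ell^\star\le M+|\lambda|^2/(2\tau)$. Choose a compact set $K\subset\mathcal X\times\mathcal Y$ with

$$\mathbb E\Big[\mathbf 1_{K^c}\Big(|\ell^\star|+M+\frac{M^2}{2\tau}\Big)\Big]\le\frac\delta2.$$

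By continuity and compactness, there are finitely many vectors $b_j$ and nonnegative functions $\psi_j\in C_c^\infty(\mathcal X\times\mathcal Y)$, $j\ge1$, such that:

- $\sum_j\psi_j\le1$, with equality on $K$;
- $\ell(b_j,z)\ge\ell^\star(z)-\delta/2$ on the support of $\psi_j$.

Put $\psi_0=1-\sum_j\psi_j$ and $\Delta_j(z)=\ell(b_j,z)-\ell(u(z),z)$. Applying (8) to the term weighted by $\psi_0$ gives

$$J^\star-J(u)\le\delta-\mathbb E[\psi_0F_u\cdot u]+\sum_j\mathbb E[\psi_j\Delta_j].\tag{13}$$

**Transport to concave instances.** Fix $j$. Let $e_j=(0,b_j,1)$ in the coordinates $(x,\lambda,\kappa)$. For each $x$, the function $\Delta_j$ is locally Lipschitz in $(\lambda,\kappa)$, and almost everywhere

$$\partial_{e_j}\Delta_j=\tfrac12|b_j|^2-\big(b_j\cdot u-\tfrac12|u|^2\big)-F_u\cdot\partial_{e_j}u=\tfrac12|u-b_j|^2-F_u\cdot\partial_{e_j}u.\tag{14}$$

Extend $q\psi_j$ by zero and define

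$$\Psi_j(z)=\int_0^\infty(q\psi_j)(z-te_j)\,dt.$$

This function is smooth and nonnegative, and $\partial_{e_j}\Psi_j=q\psi_j$.

Choose $\kappa_j$ larger than all values of $\kappa$ and $M(x)$ on the support of $\psi_j$. Let $\chi_j(\kappa)$ be smooth and nonincreasing, equal to $1$ for $\kappa\le\kappa_j$ and to $0$ for $\kappa\ge\kappa_j+1$. Then $\chi_j\Psi_j$ has compact support in $\mathcal X\times\mathcal Y$, and

$$q\psi_j=\partial_{e_j}(\chi_j\Psi_j)+|\chi_j'|\Psi_j.$$

Wherever $\chi_j'\Psi_j\ne0$, we have $\kappa>M(x)$. There $\ell(\cdot,z)$ is concave, so $\Delta_j\le F_u\cdot(b_j-u)$. For fixed $x$, integration by parts over $\mathcal Y$ and (14) now give

$$\int q\psi_j\Delta_j=-\int\chi_j\Psi_j\,\partial_{e_j}\Delta_j+\int|\chi_j'|\Psi_j\Delta_j\le\int\Psi_j\,F_u\cdot\big(\chi_j\partial_{e_j}u+|\chi_j'|(b_j-u)\big).$$

Average over $x$ and substitute into (13). This yields (5) with

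$$v=\sum_j\frac{\chi_j\Psi_j}q\,e_j,\qquad\xi=\sum_j\frac{|\chi_j'|\Psi_j}q\,b_j,\qquad\zeta=\sum_j\Big(\frac{|\chi_j'|\Psi_j}q-\psi_j\Big).\qquad∎$$

## Appendix C: Proof of Theorem 2

The direction $\partial_vu$ need not belong to $\mathcal H$, so a small gradient does not directly control it. The next lemma uses the weight decay to overcome this. It holds for both augmentations.

**Lemma 1.** *Suppose that $\mathcal S(u_n,\epsilon_n)\to0$, and write $F_n=F_{u_n}$. Then:*

*(i) $\mathbb E[\kappa|u_n|^2]$ is bounded;*

*(ii) $\mathbb E[F_n\cdot h_n]\to0$ whenever $\|h_n\|\le C(1+\|u_n\|)$;*

*(iii) $\mathbb E[F_n\cdot\partial_vu_n]\to0$ for every $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.*

*Proof.* Part (i) follows from (9) and the inequality $\kappa|b|^2/4\le M+|\lambda|^2/\tau-\ell(b,z)$. By Cauchy–Schwarz, it implies that $\mathbb E|F_n|$ is bounded.

Put $g_n=\nabla J(u_n)/\epsilon_n$. The hypothesis gives $\|g_n-u_n\|\to0$ and $\epsilon_n(1+\|g_n\|^2)\to0$. Part (ii) follows, since $\mathbb E[F_n\cdot h_n]=\epsilon_n\langle g_n,h_n\rangle$.

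For (iii), we first show that

$$|\langle g,\partial_vg\rangle|\le C_v\|g\|^2\qquad\text{for all }g\in H^{s+1}.\tag{15}$$

Since $s$ is an integer, the inner product is a positive combination of the $L^2$ inner products of the derivatives $\partial^\alpha$ with $|\alpha|\le s$. By Leibniz's rule, $\partial^\alpha\partial_vg$ equals $\partial_v\partial^\alpha g$ plus terms with bounded coefficients and at most $s$ derivatives of $g$. The leading term contributes

$$\int\partial^\alpha g\cdot\partial_v\partial^\alpha g=-\frac12\int(\operatorname{div}v)|\partial^\alpha g|^2.$$

This proves (15).

Since $s-1>d/2$, the kernel $k$ belongs to $H^{s+1}$. Hence so does $g_n=\mathbb E[k(\cdot-z)F_n]/\epsilon_n$, and $\partial_vg_n\in\mathcal H$. Therefore

$$\big|\mathbb E[F_n\cdot\partial_vu_n]\big|\le\epsilon_n|\langle g_n,\partial_vg_n\rangle|+\mathbb E|F_n|\,\sup|\partial_v(u_n-g_n)|\le C\epsilon_n\|g_n\|^2+C\|u_n-g_n\|\to0.\qquad∎$$

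Now let $\mathcal S(u_n,\epsilon_n)\to0$ and apply (5). Since $\|\xi-(1+\zeta)u_n\|\le C(1+\|u_n\|)$, Lemma 1 shows that the expectation in (5) tends to zero. As $\delta$ is arbitrary, $J^\star$ is a guaranteed level. Proposition 1 and the bound $J\le J^\star$ give the claims about $J$.

For the regret, note that $L(b,x)\ge\ell(b,z)-|\lambda|^2/(2\kappa)$. Also, exchanging the maximum with the expectation over $(\lambda,\kappa)$ gives $J^\star\ge\mathbb E\sup_bL-\omega(\mathbb E\kappa)$. Together,

$$\mathcal R(u)\le J^\star-J(u)+\mathbb E\frac{|\lambda|^2}{2\kappa}+\omega(\mathbb E\kappa),$$

which proves (6). Under (4), $\mathbb E\kappa=2\tau$ and $\mathbb E[|\lambda|^2/(2\kappa)]\le a\tau/2$. ∎

## Appendix D: Proof of Proposition 2

Let $Q=\mathbb E\max_{i,p}|f_i(H,p)|$ and $\delta\le1$. In this proof, $C$ does not depend on $\delta$ or $D$. Mixing a nearly optimal rule with a strictly feasible one gives, for small $\delta$, a rule with $\mathbb Ef_i\ge\delta$ for $i\ge1$ and $\mathbb Ef_0\ge P^\star-C\delta$.

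Given the past, $\mu_t+\nu_t$ has a density bounded by $\delta^{-c}$ and supported in $[\delta,D+2\delta]^c$. This is at most $K$ times the training density, for some $K=K(\delta,D)$. Set $e_0=\delta/K$. The conditional regret at time $t$ is then at most $\delta$.

Write $U_t=f_0(H_t,p_t)$ and $Z_t=(f_i(H_t,p_t)-\delta)_{i=1}^c$. Comparing with the mixed rule, and using $|\nu_t|_\infty\le2\delta$, we get

$$\mathbb E_t[U_t+\mu_t\cdot Z_t]\ge P^\star-C\delta.$$

The variables $U_t+\mu_t\cdot Z_t$ have bounded conditional second moments. By the martingale strong law, the lower limit of their time average obeys the same bound. For any $\mu\in[0,D]^c$, expanding $|\mu_{t+1}-\mu|^2$ in (7) and summing gives

$$\sum_{t<T}(\mu_t-\mu)\cdot Z_t\le\frac{cD^2}{2\delta}+\frac\delta2\sum_{t<T}|Z_t|^2.$$

Since $|Z_t|^2$ is bounded by an integrable function of $H_t$, it follows that

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}(U_t+\mu\cdot Z_t)\ge P^\star-C\delta\qquad a.s.$$

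Taking $\mu=0$ gives the utility bound. Taking $\mu$ to be $D$ times the $i$th unit vector shows that the average of $f_i$ has lower limit at least $\delta-(2Q+C)/D$. This is zero for $D=(2Q+C)/\delta$. The last statement of the proposition follows from Theorem 2. ∎

## Appendix E: An Envelope Property of Training Limits

The lemma below is an analogue of the envelope theorem [20] for policies that are only asymptotically stationary. We use the basic augmentation and write

$$\mathcal C(x)=\{b:\nabla_b\ell(b,x)=0\}.$$

This set is nonempty, lies in the ball of radius $M(x)/\tau$, and has a closed graph.

**Lemma 2.** *Let $x$ be regular on $\mathcal X$, with density $\rho$. Let $L$ be jointly $C^2$, with all derivatives of order at most two bounded by $M$. If $\mathcal S(u_n,\epsilon_n)\to0$, then along a subsequence $J(u_n)\to\mathbb EV(x)$, for a continuous function $V$ with the following properties.*

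*(i) $V(x)\ge\min_{b\in\mathcal C(x)}\ell(b,x)$ for every $x\in\mathcal X$.*

*(ii) For every $C^1$ path $x(t)$ in $\mathcal X$ and every real $C^1$ function $\alpha(t)$,*

$$\Big[\alpha(t)V(x(t))\Big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}\max_{b\in\mathcal C(x(t))}\partial_t\big[\alpha(t)\ell(b,x(t))\big]\,dt,$$

*where $b$ is held fixed in the derivative.*

*Proof.* **Step 1: $\mathbb E|F_n|^2\to0$.** Write $F_n=\beta_n-\tau u_n$, where $\beta_n(x)=\nabla_bL(u_n(x),x)$ and $|\beta_n|\le M$. By Lemma 1(i), $u_n$ and $F_n$ are bounded in $L^2(\rho)$. Hence $u_n$ is bounded in Lebesgue $L^2$ on each compact subset of $\mathcal X$.

Fix $\chi\in C_c^\infty(\mathcal X)$ with $0\le\chi\le1$, and put $N_n=1+\|u_n\|$. Hölder's inequality in the Fourier domain gives

$$\|\chi u_n\|_{H^1}\le\|\chi u_n\|_{L^2}^{1-1/s}\|\chi u_n\|^{1/s}\le C_\chi N_n^{1/s}.$$

By the chain rule, $\|\chi\beta_n\|_{H^1}\le C_\chi N_n^{1/s}$, while $\|\chi\beta_n\|_{L^2}\le C_\chi$. For $R\ge1$, let $h_n$ be the part of $\chi\beta_n$ with frequencies $|\omega|\le RN_n^{1/s}$. Then

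$$\|\chi\beta_n-h_n\|_{L^2}\le C_\chi/R,\qquad\|h_n\|\le C_\chi R^sN_n.$$

Now split

$$\mathbb E|F_n|^2=\mathbb E[F_n\cdot(h_n-\tau u_n)]+\mathbb E[F_n\cdot(\beta_n-h_n)].$$

The first term tends to zero by Lemma 1(ii). Since $\rho$ is bounded, the second is at most $C(\mathbb E[(1-\chi)^2M^2])^{1/2}+C_\chi/R$, with $C$ independent of $\chi$. Let $n\to\infty$, then $R\to\infty$, and then $\chi\uparrow1$.

**Step 2: passage to the limit.** Since $\tau|u_n|\le M+|F_n|$, the variables $|u_n|^2$ are uniformly integrable. Along a subsequence, the laws of $(x,u_n(x))$ converge weakly to a law $\rho(x)\,dx\,\pi_x(db)$. By Step 1, $\pi_x$ is carried by $\mathcal C(x)$ for almost every $x$. Define

$$V(x)=\int\ell(b,x)\,\pi_x(db),\qquad Y(x)=\int\nabla_x\ell(b,x)\,\pi_x(db).$$

Uniform integrability gives $J(u_n)\to\mathbb EV$. For $v\in C_c^\infty(\mathcal X;\mathbb R^d)$, the chain rule and integration by parts give

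$$\mathbb E[F_n\cdot\partial_vu_n]=-\int\big[\ell(u_n,x)\operatorname{div}(\rho v)+\rho v\cdot(\nabla_x\ell)(u_n,x)\big]dx.$$

By Lemma 1(iii), $\int[V\operatorname{div}(\rho v)+\rho v\cdot Y]\,dx=0$. This extends by approximation to compactly supported $C^1$ fields. Taking $v=\varphi/\rho$ for test fields $\varphi$ shows that $\nabla V=Y$ in the sense of distributions. Since $|Y|\le M$, the function $V$ has a locally Lipschitz version, which we use from now on.

**Step 3: restriction to paths.** For almost every $x$, the pair $(V,\nabla V)$ is an average of $(\ell,\nabla_x\ell)$ over $\mathcal C(x)$. Let $V_h$ be a mollification of $V$ at scale $h$. The graph of $\mathcal C$ is closed and locally bounded. Hence, for every $x\in\mathcal X$, $a_0\in\mathbb R$ and $a_1\in\mathbb R^d$,

$$\limsup_{h\downarrow0}\big[a_0V_h(x)+a_1\cdot\nabla V_h(x)\big]\le\max_{b\in\mathcal C(x)}\big[a_0\ell(b,x)+a_1\cdot\nabla_x\ell(b,x)\big].$$

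The choice $(a_0,a_1)=(-1,0)$ gives (i). For (ii), take $(a_0,a_1)=(\dot\alpha,\alpha\dot x)$, integrate along the path, and apply the reverse Fatou lemma. The integrands are uniformly bounded because $V$ is locally Lipschitz. ∎

If every such $V$ is bounded below by an integrable function $V_0$, then $\mathbb EV_0$ is a guaranteed level. Moreover, $L\ge\ell$ in the basic augmentation. By Proposition 1, Theorems 3 and 4(a) therefore follow from pointwise bounds on $\sup_bL-V$.

## Appendix F: Proof of Theorem 3

Each rate is a difference of two log-sum-exp functions of the variables $\ln G_{ji}+\ln\sigma(b_j)$. Its first and second derivatives in $(b,\ln G)$ are thus bounded, and we may take $M=C_mW(1+\ln\Gamma)$. The law of $\ln G$ is the convolution of a probability measure with a product of densities $\exp(t-e^t)$, so it is regular on $\mathbb R^{m^2}$. Hence Lemma 2 applies.

Fix $(G,\mu)$ and put $A=\ln(1+W\Gamma/\tau)$. We regard $L$ as a function of $p$ and write $\partial_iL=\partial L/\partial p_i$. The paths below keep $\mu$ fixed and never increase a gain, so $|\partial_iL|\le W\Gamma$ along them. A critical point satisfies

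$$\tau b_i=p_i(1-p_i)\,\partial_iL.\tag{16}$$

Since $p_i(1-p_i)\le e^{-|b_i|}$ and $e^y-1\le ye^y$, this implies $|b_i|\le A$.

Let $p^\star$ maximize $L$ over $[0,1]^m$ for the channel $G$, with value $L^\star$. Put $\bar p_i=\max\{p_i^\star,e^{-A}\}$, and let $\bar L$ be the value of $\bar p$. Since $W\Gamma e^{-A}\le\tau$, we have $\bar L\ge L^\star-m\tau$.

**Step 1: rescaling the transmitters.** For $t\in[0,1]$, let $G_{ij}(t)=\bar p_i^{\,t}G_{ij}$. Then

$$\partial_t\ell=\sum_i(\ln\bar p_i)\,p_i\partial_iL.$$

At a critical point, $p_i\partial_iL=\tau b_i/(1-p_i)\ge-2\tau A$, because $b_i<0$ implies $p_i<1/2$. Also $-A\le\ln\bar p_i\le0$. With $G'=G(1)$, Lemma 2(ii) with $\alpha=1$ gives

$$V(G)\ge V(G')-2m\tau A^2.\tag{17}$$

**Step 2: converting interference into noise.** For $t\in[0,1)$, put $n_i(t)=1+t\sum_{j\ne i}G'_{ji}$, and define

$$G'_{ii}(t)=\frac{G'_{ii}}{n_i(t)},\qquad G'_{ji}(t)=\frac{(1-t)G'_{ji}}{n_i(t)}\quad(j\ne i).$$

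The signal-to-interference-plus-noise ratio (SINR) of user $i$ becomes

$$\frac{G'_{ii}p_i}{1+\sum_{j\ne i}G'_{ji}\,[t+(1-t)p_j]}.$$

This is nonincreasing in $t$ for every $p\in[0,1]^m$. By Lemma 2,

$$V(G')\ge V(G'(t))\ge\min_{b\in\mathcal C(G'(t))}\ell(b,G'(t)).\tag{18}$$

**Step 3: the interference-free limit.** Let $t\uparrow1$. The minimizers in (18) are bounded, so a subsequence converges to a critical point $b$ of

$$\sum_iw_i\ln\big(1+S_i\sigma(b_i)\big)-\frac\tau2|b|^2,\qquad S_i=\frac{G'_{ii}}{1+\sum_{j\ne i}G'_{ji}}.$$

The number $S_i$ is the SINR of user $i$ under $\bar p$ in the original channel. Hence $\sum_iw_i\ln(1+S_i)=\bar L$. In this limit $\partial_iL>0$, so (16) gives $0<b_i\le A$. By concavity of the logarithm,

$$w_i\big[\ln(1+S_i)-\ln(1+S_ip_i)\big]\le(1-p_i)\,\partial_iL=\frac{\tau b_i}{p_i}\le2\tau A.$$

Thus $V(G')\ge\bar L-2m\tau A-m\tau A^2/2$. Combining this with (17),

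$$V(G)\ge L^\star-m\tau\big(1+2A+\tfrac52A^2\big)\ge L^\star-3m\tau(1+A)^2.\qquad∎$$

## Appendix G: Proof of Theorem 4

In the scheduling problem,

$$\partial_iL=w_i\prod_{j\in N(i)}(1-p_j)-\sum_{j\in N(i)}w_jp_j\prod_{l\in N(j)\setminus\{i\}}(1-p_l).\tag{19}$$

### A. Proof of Part (a)

Lemma 2 applies with $M=C_mW$. Fix $\mu$, let $I$ be an independent set of maximum weight $L^\star$, and put $A=\ln(1+W/\tau)$. For $t\ge1$, multiply the weights in $I$ by $t$ and leave the others unchanged. This defines a path $\mu(t)$ in $(0,\infty)^m$. Along it $|\partial_iL|\le tW$, so (16) gives $|b_i|\le A+\ln t$ at critical points.

Take $\alpha(t)=1/t$. Since rates are nonnegative,

$$\partial_t(\ell/t)=t^{-2}\Big(\frac\tau2|b|^2-\sum_{j\notin I}w_jr_j\Big)\le\frac{m\tau(A+\ln t)^2}{2t^2}.$$

The integral of the right-hand side over $[1,\infty)$ is $m\tau(A^2+2A+2)/2$. Lemma 2 therefore gives

$$V(\mu)\ge\frac1t\min_{b\in\mathcal C(\mu(t))}\ell(b,\mu(t))-m\tau(1+A)^2.\tag{20}$$

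Consider any choice of critical points as $t\to\infty$, and use (16) and (19).

- For $j\notin I$, we have $\partial_jL\le W$. Hence $b_j\le A$ and $1-p_j\ge c_1:=\sigma(-A)$.
- For $i\in I$, all neighbors lie outside $I$. Hence $\partial_iL\ge tc_1^m-W\to\infty$, which forces $p_i\to1$.
- For $j$ adjacent to some $i\in I$, we have $\partial_jL\le W-tp_ic_1^m\to-\infty$, which forces $p_j\to0$.

So $r_i\to1$ for every $i\in I$, while $|b|^2/t\to0$. Letting $t\to\infty$ in (20) gives $V(\mu)\ge L^\star-m\tau(1+A)^2$. ∎

### B. Proof of Part (b)

**A branch of local maximizers.** Let $\mathcal K'$ be a bounded open neighborhood of $\mathcal K$ on which all $w_i\ge3/4$. Put $\varsigma_i=1$ for $i\in I$ and $\varsigma_i=-1$ otherwise. Since $I$ is a maximal independent set, (19) gives $\varsigma_i\partial_iL\ge3/4$ at $p=\mathbf 1_I$.

Let $\mathcal Q=\{b:\varsigma_ib_i\ge A_0\text{ for all }i\}$. For $A_0$ large, on $\mathcal Q\times\mathcal K'$ we have $|p-\mathbf 1_I|_\infty\le\min\{\delta,1/4\}$ and $\varsigma_i\partial_iL\ge1/2$. By multilinearity, the $i$th diagonal entry of $\nabla_b^2L$ is

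$$\sigma'(b_i)(1-2p_i)\,\partial_iL\le-\sigma'(b_i)/4.$$

The other entries of that row are $O(\sigma'(b_i)e^{-A_0})$. For $A_0$ large, diagonal dominance shows that $\ell$ is $\tau$-strongly concave on $\mathcal Q$.

Take $\tau<\sigma'(A_0)/(2A_0)$. Then $\varsigma_i\,\partial\ell/\partial b_i>0$ on the face $\varsigma_ib_i=A_0$, so the maximizer over $\mathcal Q$ is interior. By the implicit function theorem, it is smooth in $\mu\in\mathcal K'$. It therefore agrees on $\mathcal K$ with some element of $\mathcal H$. Let $u^\circ$ be the element of least norm with this property. Choose $R>0$ such that $\|e\|\le R$ implies $u^\circ+e\in\mathcal Q$ on $\mathcal K$.

**The drift points inward.** By minimality, $u^\circ$ is orthogonal to the null space of the restriction map from $\mathcal H$ to the $L^2$ space of the law of $\mu$. It thus lies in the closure of the range of the adjoint. So there is a square-integrable function $\psi(\mu)$ with

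$$\big|\langle u^\circ,e\rangle-\mathbb E[\psi\cdot e]\big|\le R\|e\|/4\qquad\text{for all }e\in\mathcal H.$$

For $u=u^\circ+e$ with $R/2\le\|e\|\le R$, strong concavity gives

$$\langle\nabla J(u)-\epsilon u,e\rangle\le-\tau\mathbb E|e|^2-\epsilon\,\mathbb E[\psi\cdot e]-\epsilon\|e\|^2+\frac{\epsilon R\|e\|}4\le\epsilon\Big(\frac{\epsilon\,\mathbb E|\psi|^2}{4\tau}-\frac{R^2}8\Big).$$

If $\varepsilon$ is small enough, this is nonpositive for all $\epsilon\le\varepsilon$.

**The noise rarely causes an escape.** Let $\Lambda(u)$ be the squared distance from $u$ to the ball of radius $R/2$ about $u^\circ$. Its gradient is $2$-Lipschitz, vanishes on that ball, and is a nonnegative multiple of $u-u^\circ$. Start anywhere in the interior of the ball. Until $\|u_n-u^\circ\|$ first exceeds $R$,

$$\mathbb E_n\Lambda(u_{n+1})\le\Lambda(u_n)+C\gamma_n^2.$$

At that time, $\Lambda\ge R^2/4$. By optional stopping, the probability that this ever happens is at most $4CR^{-2}\gamma^2\sum_nn^{-4/3}$. This is below $\delta$ for small $\gamma$. ∎
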